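# Limits to Reweighting LATEs with Many Weak Instruments

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks which weighted averages of local average treatment effects (LATEs) can be learned from many weak instruments. The setting has $K$ judges with equal caseloads, a binary treatment, a binary outcome, and concentration parameter $\kappa$. The weights may be any convex weights determined by the distribution of judge leniencies. Procedures must work along all sequences of designs with the given strength, interior probabilities, and bounded standardized leniencies. If $\kappa=o(K^{2/3})$, a confidence set that is valid for any such average is automatically valid for the jackknife IV (JIVE) estimand. If $\kappa=O(K^{3/4})$, an average is consistently estimable only if its weights converge to the JIVE weights. With at least four cases per judge, neither exponent can be raised. The average effect on all compliers is not consistently estimable when $\kappa=O(K^a)$ for any $a<1$. When $\kappa=O(\sqrt K)$, every asymptotically unbiased test of an interior value of that effect has limiting power equal to its size.

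## 1 Introduction

Judges and other decision makers are widely used as instruments, for example to study incarceration (Kling, 2006) and prosecution (Agan, Doleac and Harvey, 2023). Every pair of judges with different leniencies identifies a LATE, so the researcher has to decide how to average them. JIVE supplies one set of weights. Economic questions often suggest others, such as equal weight on all compliers, or the weights implied by moving cases from strict judges to lenient ones.

Yap (2024) develops inference on the JIVE estimand that allows both many weak instruments and heterogeneous effects. His Lagrange multiplier (LM) test is asymptotically uniformly most powerful unbiased among functions of three leave-one-out statistics, on the interior of the parameter space. The estimand is taken as given, which leaves two possible improvements. Similar guarantees might be available for a more relevant average. Alternatively, a researcher who would accept any convex average might choose one that permits sharper inference.

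I show that both possibilities are severely limited. The results concern a balanced judge design with binary treatment and outcome, under the regularity conditions in Assumption 1. They cover every rule that assigns convex weights to LATEs as a function of the distribution of leniencies. The rule may be discontinuous and may change with the sample size. Section 2 gives an example in which the JIVE estimand is consistently estimable, yet the data cannot reveal whether the average effect on compliers is $0.15$ or $-0.15$.

Section 3 contains the main theorem. The JIVE estimand becomes consistently estimable when $\kappa/\sqrt K\to\infty$, but other weights become available much later. Below $K^{2/3}$, a confidence set that is valid for any rule must also be valid for the JIVE estimand, so changing the rule cannot shorten confidence sets. Up to $K^{3/4}$, only rules that converge to the JIVE rule are consistently estimable. Both thresholds are sharp with at least four cases per judge. For any $a<1$, the rules estimable at strength $K^a$ correspond asymptotically to polynomial instruments whenever the limiting leniency distribution has infinite support.

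Section 4 returns to Yap's weak-identification regime. Suppose a rule is invariant to shifting all leniencies and stays away from the JIVE rule along designs with at least five limiting leniency levels. Then it admits no asymptotically unbiased test with nontrivial power. Yap's optimality theorem therefore has no nontrivial counterpart for such a rule.

The paper relates to three strands of literature. The first studies many weak instruments. Mikusheva and Sun (2022) establish the $\sqrt K$ threshold for consistent testing under constant effects, which is the closest lower bound that I know. Under heterogeneity, Kolesár, Min, Wang and Zhang (2026) extend leave-out inference to clustered data. Vestre (2026) and Ding and Yap (2026) study weak-instrument inference on the two-stage least squares (TSLS) estimand. These papers fix the estimand, whereas the bounds here range over estimands.

The second strand interprets IV estimands as weighted averages (Imbens and Angrist, 1994; Heckman and Vytlacil, 2005; Kolesár, 2013; Evdokimov and Kolesár, 2018). Every average considered here is point identified in the sense of that literature. The obstacle is that individual judges are measured poorly.

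The third strand derives lower bounds by matching moments (Lepski, Nemirovski and Spokoiny, 1999; Cai and Low, 2011). It is known that the first unmatched moment governs the distance between weak-signal mixtures (Bandeira, Niles-Weed and Rigollet, 2020; Balanov, Bendory and Edidin, 2026). It is also known that randomly permuted parameters behave almost like independent ones (Han and Niles-Weed, 2024). Lemma 1 is a version of these two facts. The new step is to match the moments of an arbitrary regular design while making an arbitrary rule return the JIVE value, without violating monotonicity, exclusion, or the bounds on the outcome.

## 2 Challenges in Changing the Estimand

This section introduces the model and illustrates the difficulty with four groups of judges.

### 2.1 Model and Weights

There are $K$ judges with $c\ge2$ cases each, where $c$ may depend on $K$. The triples $(v_i,Y_i(0),Y_i(1))$ are independent and identically distributed, with $v_i\sim U[0,1]$ and binary potential outcomes. A case assigned to judge $k$ has
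$$X_i=1\{v_i\le\lambda_k\},\qquad Y_i=Y_i(X_i).$$
Let $m_x(v)=\Pr(Y_i(x)=1\mid v_i=v)$ and $m=(m_1,m_0)$. The marginal treatment effect is $f=m_1-m_0$. A *design* is a pair $D=(\lambda,m)$.

Write $E_K$ and $\operatorname{Cov}_K$ for averages and covariances across judges, and let $\mu_k$ be the mean outcome for judge $k$. Define
$$\bar\lambda=E_K\lambda,\qquad s^2=E_K(\lambda-\bar\lambda)^2,\qquad z_k=\frac{\lambda_k-\bar\lambda}{s},\qquad \kappa=cKs^2 .$$
Yap's measure of strength, $E[T_{FS}]$, has the order of $\kappa/\sqrt K$.

Using $q(z_k)$ as an instrument identifies
$$\theta_q=\frac{\operatorname{Cov}_K(q(z),\mu)}{\operatorname{Cov}_K(q(z),\lambda)}=\int f\,w^q,\qquad w^q(v)=\frac{\operatorname{Cov}_K(q(z),1\{\lambda\ge v\})}{\operatorname{Cov}_K(q(z),\lambda)} .$$
The weights integrate to one and are nonnegative if $q$ is nondecreasing. The choice $q(z)=z$ gives the JIVE estimand $\beta$, with weights $w^J$. It is the estimand in Yap (2024) when the only covariate is an intercept. The *complier average* instead weights $[\min\lambda,\max\lambda]$ uniformly.

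### 2.2 Issue with Other Weights

Divide the judges equally among the leniencies $\frac12+\sigma\cdot(-2,-1,1,2)$, and put any leftover judges at $\frac12$. Let $m=\frac12(1+f,1-f)$, where
$$f(v)=\begin{cases}-0.6,&|v-\frac12|\le\sigma,\\ 0.9,&\sigma<|v-\frac12|\le2\sigma,\\ -0.3,&2\sigma<|v-\frac12|\le3\sigma,\\ 0,&\text{otherwise.}\end{cases}$$
The LATEs between adjacent groups are $(0.9,-0.6,0.9)$. A second design replaces $f$ by $-f$.

| Estimand | Weights | With $f$ | With $-f$ |
|---|---|---|---|
| JIVE | $(1,3,1)/5$ | $0$ | $0$ |
| Complier average | $(1,2,1)/4$ | $0.15$ | $-0.15$ |
| $q(z)=\operatorname{sign}(z)$ | $(1,4,1)/6$ | $-0.1$ | $0.1$ |
| $q(z)=z^3$ | $(4,9,4)/17$ | $9/85$ | $-9/85$ |

Consider the vector of probabilities of the four values of $(X,Y)$ for each judge. Its mean across judges is the same in both designs, because $\int_0^{1/2}f=\int_{1/2}^1f=0$. Its covariance is the same, because $\int_{1/2}^{\lambda_k}f$ is uncorrelated with $\lambda_k$. Its third central moments vanish by symmetry.

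By Lemma 1 in Appendix A, the two designs are asymptotically indistinguishable when judges are listed in random order and $\kappa=o(K^{3/4})$. The signs in the last three rows then cannot be learned. The next section shows that this failure is not special to these weights or this design.

## 3 Limits to Valid Inference

### 3.1 Setting: Weighting Rules and Admissible Designs

A *weighting rule* assigns a probability density $w_\lambda$ on $[\min\lambda,\max\lambda]$ to each unordered, nonconstant list of leniencies. The density is constant between adjacent leniencies, so
$$\theta(D)=\int f\,w_\lambda$$
is a convex average of the LATEs between adjacent judges. The rule may depend on $K$ and $c$.

Fix a sequence of caseloads and a positive sequence $\kappa_K$. Throughout, $\kappa_K=O(K^a)$ for some $a<1$. Procedures are allowed to know $\kappa_K$. A sequence of designs is *admissible* if it satisfies the following conditions.

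**Assumption 1.** There is an $\varepsilon\in(0,\frac12)$, which may depend on the sequence, such that:

(a) for all large $K$, $\bar\lambda\in[\varepsilon,1-\varepsilon]$ and $m(v)\in[\varepsilon,1-\varepsilon]^2$ for all $v$;

(b) for all large $K$, $\max_k|z_k|\le1/\varepsilon$;

(c) $\kappa/\kappa_K\to1$.

Let $P_D$ be the law of the data when the judges are listed in uniformly random order. For procedures that ignore judge labels, including the LM test, this gives the same probabilities as any fixed order.

A confidence set $\mathcal C$ is *valid for $\theta$* if $\liminf P_D(\theta(D)\in\mathcal C)\ge1-\alpha$ along every admissible sequence. A rule is *consistently estimable* if some estimator satisfies $\hat\theta-\theta(D)\to0$ in probability along every admissible sequence. Procedures that are valid in a larger model, such as one with general outcomes, meet these requirements.

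### 3.2 Coverage and Consistency

**Theorem 1.** *Let $\theta$ be any weighting rule.*

*(a) If $\kappa_K=o(K^{2/3})$, every confidence set that is valid for $\theta$ is valid for $\beta$.*

*(b) If $\kappa_K=o(K^{3/4})$ and $\mathcal C$ is valid for $\theta$, then for every $\eta>0$ and every admissible sequence,*
$$\liminf P_D\big(\mathcal C\cap[\beta-\eta,\beta+\eta]\neq\emptyset\big)\ge1-\alpha .$$

*(c) If $\kappa_K=O(K^{3/4})$ and $\theta$ is consistently estimable, then $\int|w_\lambda-w^J|\to0$ along every admissible sequence.*

These conclusions hold along every admissible sequence, and not only in a worst case. Part (a) has no approximation error in the target. Hence any lower bound on the length of valid confidence sets for $\beta$ applies to every other rule. By part (b), a valid interval for $\theta$ has length at least $|\theta-\beta|-\eta$ with limiting probability at least $1-2\alpha$.

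The theorem follows from a construction. Every design has a twin that generates nearly the same data, and in which the chosen rule returns the JIVE value of the original design.

**Proposition 1.** *Let $\theta$ be any weighting rule and $D$ an admissible sequence.*

*(a) If $\kappa_K=o(K^{2/3})$, there is an admissible $D'$ with $\theta(D')=\beta(D)$ for all large $K$ and $\mathrm{TV}(P_D,P_{D'})\to0$.*

*(b) If $\kappa_K=O(K^{3/4})$ and $\eta>0$, there is an admissible $D'$ with $|\theta(D')-\beta(D)|\le\eta$ for all large $K$, such that $P_D$ is contiguous to $P_{D'}$. If $\kappa_K=o(K^{3/4})$, the total variation distance tends to zero.*

Contiguity means that $P_{D'}(A_K)\to0$ implies $P_D(A_K)\to0$. The twin spreads the variance of leniency over many well-separated scales. The rule must choose its weights on those scales from the leniencies alone. Potential outcomes are then assigned to the scales so that the original moments are restored and the rule's departures from $\beta$ cancel.

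The next result shows that the thresholds are sharp.

**Proposition 2.** *(a) Let $q$ be a fixed, strictly increasing polynomial of degree $d$. If $c\ge d+1$ and $\kappa_K/K^{d/(d+1)}\to\infty$, then $\theta_q$ is consistently estimable. In particular, if $c\ge4$ and $\kappa_K/K^{3/4}\to\infty$, the conclusions of Theorem 1(b) and (c) fail for $q(z)=z^3$.*

*(b) If $c\ge3$ and $\kappa_K/K^{2/3}\to\infty$, some weighting rule has a valid confidence set that covers $\beta$ with probability tending to zero along an admissible sequence.*

Third moments become estimable above $K^{2/3}$, and they correspond to quadratic instruments. A quadratic is not monotone on the whole line, so convex weights can use this information only to a vanishing degree. A cubic can be monotone, but it requires fourth moments. This explains why there are two thresholds.

**Remark 1.** The weights must depend on leniencies alone. For example, $\lambda_k+\mu_k$ is nondecreasing in $\lambda_k$, so using it as an instrument gives a convex average of LATEs that depends only on second moments. Its weights, however, change with the treatment effects being averaged. Weights that use observed characteristics of judges are also outside the theorem.

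**Remark 2.** The twins have bounded standardized leniencies, but the bound can be very large, and Theorem 1 makes no finite-sample claim. If a bound $|z_k|\le R$ is known, then $z+z^2/(2R)$ is a monotone instrument. The proof of Proposition 2 shows that its estimand is estimable above $K^{2/3}$ when $c\ge3$. The example in Section 2 and the remaining theorems do not use widely dispersed leniencies.

### 3.3 Stronger Instruments

Above $K^{3/4}$ more rules become estimable, but they remain special.

**Theorem 2.** *Let $d\ge2$ be an integer, let $\kappa_K=O(K^{d/(d+1)})$, and let $\theta$ be a consistently estimable weighting rule. Take an admissible sequence along which the empirical distribution of $z_k$ converges to a law with infinite support. Then there are polynomials $q_K$ of degree at most $d-1$, with bounded coefficients, $E_Kq_K=0$ and $E_K[zq_K]=1$, such that $\int|w_\lambda-w^{q_K}|\to0$.*

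**Corollary 1.** *The complier average is not consistently estimable when $\kappa_K=O(K^a)$ for any $a<1$.*

## 4 Consequences for Power

Consider testing $\theta=\theta_0$ for a fixed $\theta_0\in(-1,1)$. If $\kappa_K=o(K^{2/3})$, Proposition 1(a) shows that a test with asymptotic level $\alpha$ for this null also has asymptotic level $\alpha$ for $\beta=\theta_0$. Changing the weights therefore cannot enlarge the class of valid tests.

For unbiased tests the conclusion is stronger. A test $\phi$ is *asymptotically similar* if $E_D\phi\to\alpha$ along every admissible sequence with $\theta=\theta_0$. It is *asymptotically unbiased* if $\limsup E_D\phi\le\alpha$ along those sequences and $\liminf E_D\phi\ge\alpha$ along admissible sequences with $\theta\ne\theta_0$. Unbiasedness implies similarity: adding $(cK)^{-2}$ to $m_1$ turns a null sequence into an alternative at total variation distance at most $1/(cK)$.

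**Theorem 3.** *Let $\kappa_K=O(\sqrt K)$ and let $\theta$ be a weighting rule. Suppose that along some admissible sequence $D^*$,*

*(i) the empirical distribution of $z_k$ converges to a law with at least five support points, and*

*(ii) $\liminf\int|w_\lambda-w^J|>0$.*

*Then every asymptotically similar test of $\theta=\theta_0$ satisfies $E_D\phi\to\alpha$ along every admissible sequence $D$ with the same mean leniency as $D^*$. If adding a constant to all leniencies leaves the weights on adjacent LATEs unchanged, this holds along every admissible sequence.*

The complier average satisfies these conditions: with equally spaced leniencies its weights are uniform, while the JIVE weights approach a parabola. An unbiased test about the complier average thus has trivial power even against alternatives with a constant marginal treatment effect.

The reason is geometric. Under weak identification, and given the mean across judges, power depends only on a matrix of second moments. The null $\beta=\theta_0$ is a hyperplane of such matrices, which is the structure behind Yap's optimality result. For the rules in Theorem 3, the matrices compatible with the null fill an open set. As in classical completeness arguments, a power function that is constant on that set is constant everywhere.

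## 5 Conclusion

In the balanced binary judge design, the JIVE estimand is a boundary on what many weak instruments can deliver. Among convex averages whose weights depend on the distribution of leniencies, none permits shorter valid confidence sets below $K^{2/3}$. None that differs asymptotically from JIVE is consistently estimable up to $K^{3/4}$. Consistent estimation of a different average requires stronger instruments, additional information about the judges, or restrictions on the design.

## Appendix A: Lemmas

Constants $C$ do not depend on $K$ or $c$, and statements are for large $K$. The standing bound on $\kappa_K$ gives $s\to0$ and $cs^2\log K\to0$. For $m\in\mathbb R^2$, let $r(m)=(1,m_1,m_0)'$ and $\tau(m)=m_1-m_0$. Let $\mathcal M_\varepsilon=[\varepsilon,1-\varepsilon]^2$.

A design determines the curve
$$p(\lambda)=\Big(\lambda,\ \int_0^\lambda m_1,\ -\int_\lambda^1m_0\Big)',\qquad \frac{dp}{d\lambda}=r(m(\lambda)).$$
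The values $(X,Y)=(1,1),(1,0),(0,1),(0,0)$ have probabilities $p_2$, $p_1-p_2$, $-p_3$ and $1-p_1+p_3$. The mean outcome is $p_2-p_3$. Define
$$\bar p=E_Kp(\lambda),\qquad u_k=\frac{p(\lambda_k)-\bar p}{s},\qquad M_j=E_Ku^{\otimes j}.$$
Along an admissible sequence the $u_k$ are bounded, and the four probabilities at the center $\bar p$ are at least $\varepsilon^2$.

I specify new designs by giving $p$ on an interval of length $O(s)$ that contains their leniencies. On that interval, $m$ will lie in a fixed compact subset of $(0,1)^2$, and $p$ will be within $O(s)$ of the center $\bar p$ of an admissible sequence. Such a curve always extends to a design satisfying Assumption 1(a). Take $m_1$ constant to the left of the interval and $m_0$ constant to its right, at the values that give $p$ the required level, and set the remaining values to $\frac12$. The two constants are $\bar p_2/\bar\lambda+O(s)$ and $-\bar p_3/(1-\bar\lambda)+O(s)$, so they lie in $[\varepsilon/2,1-\varepsilon/2]$.

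**Lemma 1.** *Let $Q_D$ be the law of the $c$ cases of one randomly chosen judge.*

*(a) If $D$ is admissible, $\mathrm{TV}(P_D,Q_D^{\otimes K})\to0$.*

*(b) Let $D$ and $D'$ be admissible, and compute the moments $M_j'$ of $D'$ using the center and scale of $D$. Suppose $M_j-M_j'=O(1/K)$ for $1\le j\le d$. If $\kappa_K=O(K^{d/(d+1)})$, then $P_D$ is contiguous to $P_{D'}$. If $\kappa_K=o(K^{d/(d+1)})$, then $\mathrm{TV}(P_D,P_{D'})\to0$.*

*Proof.* Let $E_0$ denote expectation when cases $W_i=(X_i,Y_i)$ are drawn independently at $\bar p$. Probabilities are affine in $p$, so the law $P_k$ of judge $k$'s cases has likelihood ratio
$$L_k=\prod_{i=1}^c\big(1+s\,u_k'\xi(W_i)\big),$$
where $\xi$ is bounded and $E_0\xi=0$. The likelihood ratio of $Q_D$ is
$$\bar L=\sum_{S\subseteq\{1,\dots,c\}}s^{|S|}\Big\langle M_{|S|},\ \bigotimes_{i\in S}\xi(W_i)\Big\rangle. \tag{1}$$
Terms with different $S$ are orthogonal under $E_0$. Jensen's inequality, $E_Ku=0$, and $\log(1+x)\ge x-x^2$ for $|x|\le\frac12$ give
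$$\bar L\ge\exp(E_K\log L)\ge\exp(-Ccs^2)\ge\tfrac12. \tag{2}$$

(a) By (2),
$$I:=\frac1K\sum_k\chi^2(P_k\|Q_D)\le\frac2K\sum_kE_0(L_k-1)^2\le Ccs^2.$$
Apply the chain rule to $\mathrm{KL}(P_D\|Q_D^{\otimes K})$. By convexity, each term can only increase if we condition on the identities of the earlier judges instead of their data. When $n$ judges remain, the conditional law of the next judge's cases is an average of $n$ of the $P_k$, sampled without replacement. Its expected $\chi^2$ divergence from $Q_D$ is at most $I/n$. Since $\mathrm{KL}\le\chi^2$, the total is at most $I(1+\log K)\to0$, and Pinsker's inequality applies. Tang and Polyanskiy (2023) use a convexity argument of this kind, and Han and Niles-Weed (2024) give sharper bounds.

(b) The two centers differ by $O(s/K)$. The moment hypothesis therefore still holds when both designs are centered at the center of $D'$. Use (1) at that center, and apply (2) to $D'$:
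$$\chi^2(Q_D\|Q_{D'})\le2\sum_{j=1}^c\binom cj(Cs^2)^j\|M_j-M_j'\|^2\le C\Big(\frac{cs^2}{K^2}+(cs^2)^{d+1}\Big).$$
The last step uses $\binom cj\le c^j/j!$ and $\|M_j-M_j'\|\le C^j$ for $j>d$. Hence
$$1+\chi^2(Q_D^{\otimes K}\|Q_{D'}^{\otimes K})\le\exp\big(C\kappa_K^{d+1}/K^d+o(1)\big).$$
A bounded divergence gives contiguity by Cauchy–Schwarz, and a vanishing divergence gives vanishing total variation. Part (a) completes the proof. ∎

The next lemma uses monotonicity to express moments in terms of slopes.

**Lemma 2.** *Let $D$ be admissible with constant $\varepsilon$.*

*(a) There is a finitely supported probability measure $\nu$ on $\mathcal M_\varepsilon$ with $M_2=E_\nu r^{\otimes2}$. Its mean $\bar m$ satisfies $\tau(\bar m)=\beta$.*

*(b) There are at most 16 points $\tilde m_j\in\mathcal M_\varepsilon$ and nonzero numbers $\gamma_j$ such that, with $C_0=24/\varepsilon$,*
$$M_3=\sum_j\gamma_j\,r(\tilde m_j)^{\otimes3},\qquad \sum_j|\gamma_j|\,r(\tilde m_j)^{\otimes2}\preceq C_0M_2 .$$

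*Proof.* (a) We have $u_k-u_l=(z_k-z_l)r(m_{kl})$, where $m_{kl}\in\mathcal M_\varepsilon$ is the average of $m$ between the two leniencies. Also $M_2=(2K^2)^{-1}\sum_{k,l}(u_k-u_l)^{\otimes2}$. Give $m_{kl}$ the mass $(z_k-z_l)^2/(2K^2)$. These masses sum to one, and $\beta=(M_2)_{12}-(M_2)_{13}=\tau(\bar m)$.

(b) Draw $U_1,U_2,U_3$ independently from the $u_k$. Then $\frac32\sum_i(U_i-\bar U)^{\otimes3}$ is unbiased for $M_3$. Sort the draws by leniency and let $x,y$ be their successive differences. The deviations from $\bar U$ are $-(2x+y)/3$, $(x-y)/3$ and $(x+2y)/3$. Expanding gives
$$M_3=\tfrac1{12}E\big[(x+2y)^{\otimes3}-(2x+y)^{\otimes3}+3x^{\otimes3}-3y^{\otimes3}\big].$$
Each of the four vectors has the form $t\,r(m)$ with $m\in\mathcal M_\varepsilon$ and $0\le t\le4/\varepsilon$. This is a finite representation of the required form. It satisfies
$$\begin{aligned}\sum|\gamma|\,r^{\otimes2}&\preceq\frac1{3\varepsilon}E\big[(x+2y)^{\otimes2}+(2x+y)^{\otimes2}+3x^{\otimes2}+3y^{\otimes2}\big]\\&\preceq\frac4\varepsilon E\big[x^{\otimes2}+y^{\otimes2}\big]\preceq\frac{24}\varepsilon M_2.\end{aligned}$$
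The last step holds because $x$ and $y$ are, up to sign, two of the three differences $U_i-U_j$, each of which has second moment $2M_2$.

Finally, $(M_3,\sum|\gamma|r^{\otimes2})$ is a nonnegative combination of vectors $(\pm r^{\otimes3},r^{\otimes2})$ in a space of dimension $10+6$. Carathéodory's theorem for cones reduces it to at most 16 terms. ∎

The next lemma builds leniencies from nested pairs of points, called *arms*. The leniencies are fixed before the slopes are chosen.

**Lemma 3.** *Fix a weighting rule, an admissible $D$, and constants $\epsilon\in(0,\frac12)$ and $B\ge1$. For each $K$, take a uniformly bounded number of pairs $(a_n,b_n)$ with $a_n>0$, $\sum a_n=1$ and $|b_n|\le Ba_n$. There are numbers $\omega_n$ with $\sum\omega_n=1$ and $\sum|\omega_n|\le2$ that have the following property. For any slopes $m^{(n)}\in\mathcal M_\epsilon$, some admissible $D'$ satisfies $\theta(D')=\sum_n\omega_n\tau(m^{(n)})$ and*
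$$M_1'=O(1/K),\qquad M_2'=\sum_na_nr(m^{(n)})^{\otimes2}+O(1/K),\qquad M_3'=\sum_nb_nr(m^{(n)})^{\otimes3}+O(1/K).$$
*The moments are computed using the center and scale of $D$.*

*Proof.* Let $\rho=\max\{B,3+6/\epsilon\}$ and $x_0=y_0=0$. For $n\ge1$, set
$$x_n=\rho^n+\frac{b_n}{2a_n},\qquad y_n=\rho^n-\frac{b_n}{2a_n}.$$
Both lie in $[\rho^n/2,3\rho^n/2]$. Arm $n$ places mass $a_n/[x_n(x_n+y_n)]$ at $x_n$ and mass $a_n/[y_n(x_n+y_n)]$ at $-y_n$. Its first three moments are $0$, $a_n$ and $b_n$. The arms have total mass at most $4/\rho^2<1$.

For a point $x$ with mass $\pi$, give $\lfloor K\pi\rfloor$ judges the leniency $\bar\lambda+sx$. Give all remaining judges the leniency $\bar\lambda$. This fixes the leniencies, and hence the weights of the rule.

Given the slopes, define the curve of $D'$ by linear interpolation between
$$p(\bar\lambda)=\bar p,\qquad p(\bar\lambda+sx_n)=\bar p+sx_nr(m^{(n)}),\qquad p(\bar\lambda-sy_n)=\bar p-sy_nr(m^{(n)}).$$
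On the $n$th segment to the right, $m$ equals
$$(1+t_n)m^{(n)}-t_nm^{(n-1)},\qquad t_n=\frac{x_{n-1}}{x_n-x_{n-1}}\in[0,\epsilon/2],$$
where $t_1=0$. The same holds on the left, with $y_n$ in place of $x_n$. Thus $m\in\mathcal M_{\epsilon/2}$.

The estimand is a convex combination of the values of $\tau(m)$ on the segments, with weights that do not depend on the slopes. Collecting coefficients gives the $\omega_n$, with $\sum|\omega_n|\le1+\epsilon$. Rounding changes each moment by $O(1/K)$, because the points and their number are bounded. In particular $s'/s\to1$ and the standardized leniencies are bounded, so $D'$ is admissible. ∎

The last lemma chooses the slopes. It uses a vertex argument familiar from the Shapley–Folkman lemma and from Beck and Fiala (1981).

**Lemma 4.** *Let $\epsilon\in(0,\frac12)$ and $N\ge48/\epsilon^2$. Let $\nu$ be a finitely supported probability measure on $\mathcal M_\epsilon$ with mean $\bar m$, and let $\omega\in\mathbb R^N$. There are $m^{(1)},\dots,m^{(N)}\in\mathcal M_{\epsilon/2}$ such that*
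$$\frac1N\sum_nr(m^{(n)})^{\otimes2}=E_\nu r^{\otimes2},\qquad\sum_n\omega_n\big(\tau(m^{(n)})-\tau(\bar m)\big)=0.$$

*Proof.* Consider the tuples $(\nu_1,\dots,\nu_N)$ of probability measures on the support of $\nu$ that satisfy
$$\frac1N\sum_nE_{\nu_n}r^{\otimes2}=E_\nu r^{\otimes2},\qquad \sum_n\omega_n\big(E_{\nu_n}\tau-\tau(\bar m)\big)=0.$$
They form a polytope containing $(\nu,\dots,\nu)$. There are six equations besides the $N$ normalizations, so a vertex has at most $N+6$ positive coordinates. At a vertex, all but at most six of the $\nu_n$ are therefore point masses.

Let $\hat m^{(n)}$ be the mean of $\nu_n$ at such a vertex. These points have average $\bar m$ and satisfy the equation involving $\omega$. Their second moment falls short of $E_\nu[mm']$ by
$$\Delta=\frac1N\sum_n\operatorname{Cov}(\nu_n)\succeq0,\qquad \operatorname{tr}\Delta\le3/N.$$

Any subspace of $\mathbb R^N$ of codimension at most five contains a vector $h$ with $\|h\|^2=N$ and $\|h\|_\infty\le\sqrt2$. Indeed, a vertex of its intersection with $[-1,1]^N$ has at least $N-5$ coordinates equal to $\pm1$, and it can be rescaled. Choose such an $h^1$ orthogonal to the constant vector, to $\omega$, and to the two coordinate vectors of $(\hat m^{(n)})_n$. Choose $h^2$ orthogonal to these and to $h^1$. Set
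$$m^{(n)}=\hat m^{(n)}+\Delta^{1/2}(h^1_n,h^2_n)'.$$
This adds exactly $\Delta$ to the second moment and preserves the mean and the equation involving $\omega$. Each point moves by at most $2\sqrt{3/N}\le\epsilon/2$. ∎

## Appendix B: Main Proofs

**Proof of Proposition 1.** Take $\nu$, $\bar m$, $\gamma_j$ and $\tilde m_j$ from Lemma 2.

(a) Fix $N\ge48/\varepsilon^2$. Apply Lemma 3 with $\epsilon=\varepsilon/2$ and $N$ arms $(1/N,0)$ to obtain $\omega$. Then choose the slopes by applying Lemma 4 to $\nu$ and $\omega$. The resulting design has $\theta(D')=\tau(\bar m)=\beta(D)$, and its first two moments match those of $D$ up to $O(1/K)$. Apply Lemma 1 with $d=2$.

(b) Fix an integer $J\ge8/\eta$, and let $B$ be a large constant chosen below.

*Third moments.* For each $j$, create $J$ arms $(|\gamma_j|/B,\gamma_j)$ and $J-1$ arms $(|\gamma_j|/B,-\gamma_j)$. One of the first $J$ will receive slope $\tilde m_j$, and the other $2J-2$ arms will receive slope $\bar m$. Whichever arms are selected, the total third moment is $M_3$, and the total second moment is
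$$G=\frac1B\sum_j|\gamma_j|\big(r(\tilde m_j)^{\otimes2}+(2J-2)r(\bar m)^{\otimes2}\big).$$
Lemma 2 gives $r(\bar m)^{\otimes2}\preceq M_2$ and $\sum_j|\gamma_j|\le C_0$. Hence $0\preceq G\preceq\delta M_2$, where $\delta=2JC_0/B$. Take $B$ large enough that $\delta\le\frac12$.

*Second moments.* The matrix $\Gamma^*=(M_2-G)/(1-G_{11})$ satisfies
$$\Gamma^*_{11}=1,\qquad(1-\delta)M_2\preceq\Gamma^*\preceq M_2/(1-\delta).$$
Write its first column as $r(m^*)$, so that $|m^*-\bar m|\le C\delta$. Let $S$ and $S^*$ be the Schur complements of the $(1,1)$ entry in $M_2$ and $\Gamma^*$. Then $S=\operatorname{Cov}(\nu)$. Schur complements preserve the semidefinite order, so $(1-\delta)S\preceq S^*\preceq S/(1-\delta)$.

Let $\nu^*$ be the law of
$$m^*+\sqrt{1-\delta}\,(m-\bar m)+\big(S^*-(1-\delta)S\big)^{1/2}\zeta,$$
where $m\sim\nu$ and $\zeta$ is independently uniform on $\{-1,1\}^2$. It has mean $m^*$ and covariance $S^*$, so $E_{\nu^*}r^{\otimes2}=\Gamma^*$. Its support is within $C\sqrt\delta$ of that of $\nu$, for an absolute constant $C$. Fix $B$ so large that $\nu^*$ is supported on $\mathcal M_{\varepsilon/2}$ and $|\tau(m^*)-\beta|\le\eta/4$. Fix $N\ge192/\varepsilon^2$ and add $N$ symmetric arms $((1-G_{11})/N,0)$.

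*Assigning the slopes.* There are at most $N+32J$ arms, and their values of $a_n$ sum to one. Apply Lemma 3 with $\epsilon=\varepsilon/4$ to obtain $\omega$.

On the symmetric arms, choose the slopes by applying Lemma 4 to $\nu^*$. These arms contribute $M_2-G$ to the second moment. Their contribution to $\sum_n\omega_n(\tau(m^{(n)})-\beta)$ is at most $2|\tau(m^*)-\beta|\le\eta/2$ in absolute value.

For each $j$, give slope $\tilde m_j$ to the arm with the smallest $|\omega_n|$ among its $J$ candidates. The selected arms have total absolute weight at most $2/J$, so they contribute at most $4/J\le\eta/2$. Arms with slope $\bar m$ contribute nothing.

Thus $|\theta(D')-\beta(D)|\le\eta$, and three moments match up to $O(1/K)$. Apply Lemma 1 with $d=3$. ∎

**Proof of Theorem 1.** For (a), Proposition 1(a) gives
$$P_D(\beta(D)\in\mathcal C)=P_{D'}(\theta(D')\in\mathcal C)+o(1).$$
Part (b) follows in the same way from Proposition 1(b).

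For (c), take $D'$ from Proposition 1(b). Consistency gives $P_{D'}(|\hat\theta-\beta(D)|>2\eta)\to0$, and contiguity gives the same under $P_D$. Consistency along $D$ then implies $\limsup|\theta(D)-\beta(D)|\le2\eta$. Since $\eta$ is arbitrary, $\theta-\beta\to0$ along every admissible sequence.

Now keep the leniencies and take $m=\frac12(1+f,1-f)$ with $f=\frac12\operatorname{sign}(w_\lambda-w^J)$. This sequence is admissible and has $\theta-\beta=\frac12\int|w_\lambda-w^J|$. ∎

**Proof of Proposition 2.** Fix $i,j\ge0$ with $1\le n=i+j\le c$, and let $\bar\mu=E_K\mu$. Define $A_{ij}(x,y)$ as the average of
$$\prod_{l\le i}(X_{t_l}-x)\prod_{i<l\le n}(Y_{t_l}-y)$$
over judges and over ordered tuples $(t_1,\dots,t_n)$ of distinct cases of the same judge. Then $A_{ij}(\bar\lambda,\bar\mu)$ is unbiased for $E_K[(\lambda-\bar\lambda)^i(\mu-\bar\mu)^j]$.

Write each factor as its mean, which is $O(s)$, plus a centered error. Within a judge, the terms with $l$ errors have second moment $O(s^{2(n-l)}c^{-l})$. Judges are independent and $\kappa\le K$ eventually, so the variance is $O(s^{2n}e_n^2)$, where $e_n^2=K^{n-1}/\kappa^n$.

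The grand means $\bar X$ and $\bar Y$ have errors $O_p((cK)^{-1/2})=O_p(se_1)$, and $e_1\le\dots\le e_n$. If $e_n\to0$, binomial expansion in these errors gives
$$A_{ij}(\bar X,\bar Y)=E_K[(\lambda-\bar\lambda)^i(\mu-\bar\mu)^j]+O_p(s^ne_n). \tag{3}$$

(a) Here $e_{d+1}\to0$. By (3), $s$ is estimated with vanishing relative error, and all moments of $(z,(\mu-\bar\mu)/s)$ of order at most $d+1$ are consistently estimated. The estimand
$$\theta_q=\frac{E_K[q(z)(\mu-\bar\mu)/s]}{E_K[q(z)z]}$$
is a ratio of linear combinations of these moments. Its denominator is positive for every law of $z$ with mean zero and variance one on $[-1/\varepsilon,1/\varepsilon]$. By compactness it is bounded away from zero, so the plug-in estimator is consistent.

An interval of fixed half-width $0.01$ around this estimator is valid. For $q(z)=z^3$, the design of Section 2 has $\theta_q=9/85$ and $\beta=0$, so both conclusions fail.

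(b) Use the increasing instrument $q(z)=\exp(t_Kz)$ with $t_K=1/\log K$. The residual $g=(\mu-\bar\mu)/s-\beta z$ is bounded and orthogonal to $1$ and $z$. Taylor expansion therefore gives
$$\theta_q=\beta+\tfrac12t_K\psi+O(t_K^2),\qquad\psi=E_K[z^2g].$$
By (3), the plug-in estimators satisfy $\hat\psi-\psi=o_p(1)$ and $\hat\beta-\beta=O_p(\sqrt K/\kappa)=o_p(t_K)$. For any fixed $\eta>0$, the interval $\hat\beta+\frac12t_K\hat\psi\pm\eta t_K$ thus covers $\theta_q$ with probability tending to one along every admissible sequence.

Take equally spaced leniencies and $g=b(z^2-1)$ for a small fixed $b>0$. Then $\psi$ has a positive limit. If $2\eta$ is below that limit, the interval covers $\beta$ with probability tending to zero. ∎

For the remaining proofs, define for Lipschitz $g$
$$\ell_K(g)=\int g'\Big(\frac{v-\bar\lambda}s\Big)w_\lambda(v)\,dv.$$
If $\mu_k$ equals a constant plus $sg(z_k)$, then $\theta=\ell_K(g)$ and $\beta=E_K[zg]$. Also, $|\ell_K(g)|$ is at most the Lipschitz constant of $g$. Call a sequence $g_K$ *regular* if it is uniformly bounded and uniformly Lipschitz on $[-1/\varepsilon,1/\varepsilon]$.

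**Proof of Theorem 2.** Keep the given leniencies throughout. The limiting law has infinite support, so the Gram matrix under $E_K$ of any fixed finite set of distinct monomials has a bounded inverse. For $e\in\{d,d^2\}$, let
$$I_e=\{ej+i:\ i,j\ge0,\ i+j\le d-1\}.$$
Different pairs $(i,j)$ give different exponents, and $I_d\cap I_{d^2}=\{0,\dots,d-1\}$.

*Claim. If $g_K$ is regular and $E_K[g_Kz^l]=0$ for all $l\in I_e$, then $\ell_K(g_K)\to0$.*

Let $\Phi_K(g)=(E_K[g^{j+1}z^i])_{i+j\le d-1}$. Consider the following equation for a vector $b$:
$$\Phi_K\Big(z^e+tg_K+\sum_{l\in I_e}b_lz^l\Big)=\Phi_K(z^e). \tag{4}$$
The left side is a polynomial in $(t,b)$ of fixed degree with bounded coefficients. Its derivative in $t$ vanishes at the origin by hypothesis. Its derivative in $b$ there is the Gram matrix of $\{z^l\}_{l\in I_e}$, with row $(i,j)$ multiplied by $j+1$.

Thus (4) can be written as $b=R_K(t,b)$, where $R_K$ has bounded coefficients and no terms of degree below two. For all sufficiently small $t>0$, uniformly in large $K$, this map is a contraction of a ball $|b|\le Ct^2$ into itself. Hence (4) has a solution in that ball.

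For each of the two functions $g$ in (4), form the design with $m_0=\frac12$ and
$$p_2(\lambda)=\lambda/2+\varsigma\,s\,g\big((\lambda-\bar\lambda)/s\big)$$
on the range of the leniencies. Both designs are admissible for a small fixed $\varsigma>0$. By (4), all their moments of order at most $d$ agree. Lemma 1 gives contiguity, so consistency forces the difference of their estimands to vanish. That difference is $\varsigma(t\,\ell_K(g_K)+O(t^2))$. Therefore $\limsup|\ell_K(g_K)|\le Ct$, and letting $t\to0$ proves the claim.

Now let $q_K$ be the polynomial of degree at most $d-1$ with $E_K[q_Kz^i]=\ell_K(z^i)$ for $0\le i\le d-1$. Its coefficients are bounded, $E_Kq_K=0$, and $E_K[zq_K]=1$. Since
$$\int|w_\lambda-w^{q_K}|=\sup\big\{|\ell_K(g)-E_K[q_Kg]|:\ g(0)=0,\ |g'|\le1\big\},$$
it suffices to show that $\ell_K(g_K)-E_K[q_Kg_K]\to0$ for every regular $g_K$.

The two functionals agree on polynomials of degree at most $d-1$. After subtracting a projection, we may assume that $g_K$ is orthogonal to those polynomials, so that $E_K[q_Kg_K]=0$. Choose $h_K$ in the span of $\{z^l:l\in I_d\cup I_{d^2}\}$ such that
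$$E_K[h_Kz^l]=E_K[g_Kz^l]\quad(l\in I_d),\qquad E_K[h_Kz^l]=0\quad(l\in I_{d^2}).$$
These requirements agree on the intersection, and the solution has bounded coefficients. The claim applies to $g_K-h_K$ with $e=d$, and to $h_K$ with $e=d^2$. Hence $\ell_K(g_K)\to0$. ∎

**Proof of Corollary 1.** Suppose otherwise. Choose $d\ge2$ with $d/(d+1)\ge a$, and apply Theorem 2 to equally spaced leniencies. For $g(z)=(z-\max_kz_k+t)_+$ and small fixed $t>0$, the complier average has $\ell_K(g)\to t/(2\sqrt3)$. Bounded coefficients give $\limsup|E_K[q_Kg]|\le Ct^2$. For small $t$, these statements contradict Theorem 2. ∎

**Proof of Theorem 3.** Fix an admissible $D$ with the same mean leniency as $D^*$. Let $\bar p$ be its center, and take $E_0$ and $\xi$ as in Lemma 1.

*Step 1: power as an analytic function.* Let $s_K^2=\kappa_K/(cK)$. For a complex symmetric $3\times3$ matrix $\Gamma$, define
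$$L_\Gamma=1+s_K^2\sum_{i<j\le c}\xi(W_i)'\,\Gamma\,\xi(W_j),\qquad \Pi_K(\Gamma)=E_0\big[\phi\,L_\Gamma^{\otimes K}\big].$$
Each $\Pi_K$ is a polynomial. Since $Kc^2s_K^4=\kappa_K^2/K$ is bounded, Cauchy–Schwarz gives
$$|\Pi_K(\Gamma)|\le\big(1+Cc^2s_K^4\|\Gamma\|^2\big)^{K/2}\le\exp(C\|\Gamma\|^2).$$
The $\Pi_K$ are therefore locally uniformly bounded, and equicontinuous on compact sets.

Take any admissible sequence with center $\bar p$, and let $\Gamma=(s/s_K)^2M_2$. By (1), $\bar L=L_\Gamma+R$, where $R$ is orthogonal to $L_\Gamma$ and $E_0R^2=O((cs^2)^3)=O(K^{-3/2})$. With $A=E_0L_\Gamma^2=1+O(1/K)$,
$$E_0\big(\bar L^{\otimes K}-L_\Gamma^{\otimes K}\big)^2=(A+E_0R^2)^K-A^K\to0.$$
Lemma 1(a), equicontinuity, and $s/s_K\to1$ now imply
$$E\phi-\Pi_K(M_2)\to0. \tag{5}$$

*Step 2: an open set of null matrices.* Use the leniencies of $D^*$ and the inner product $E_K$. By (ii), $\int|w_\lambda-w^J|\ge b$ eventually, for some $b>0$. Take a function of $z$ that vanishes at zero and has derivative $\operatorname{sign}(w_\lambda-w^J)$ at $v=\bar\lambda+sz$. Let $g_0$ be its residual after projection on $1$ and $z$. Then $g_0$ is regular, $\|g_0\|\le1$, and $\ell_K(g_0)\ge b$.

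By (i), the orthonormal polynomials $H_2,H_3,H_4$ of degrees two to four are regular. Choose the sign of $H_2$ so that $\ell_K(H_2)\ge0$, and let
$$g_1=\frac{g_0+2H_2}{\|g_0+2H_2\|}.$$
The denominator lies in $[1,3]$, so $g_1$ is regular and $\ell_K(g_1)\ge b/3$. Choose orthonormal $g_2,g_3$ in the span of $H_2,H_3,H_4$, both orthogonal to $g_1$. Put $g^\varphi=g_1\cos\varphi+g_2\sin\varphi$.

For fixed $x\in\mathbb R^5$, define a design with center $\bar p$ by
$$\frac{\mu-\bar\mu}s=x_1z+x_2g^\varphi,\qquad\frac{p_3-\bar p_3}s=x_3z+x_4g^\varphi+x_5g_3 .$$
Restrict $x$ to the nonempty open set on which $x_2,x_5>0$, $|x_1-\theta_0|<bx_2/3$, and all of $x_2$, $|x_4|$, $x_5$ and $|x_3-(1-\theta_0)/2|$ are below a small constant. Then $m$ is uniformly close to $\frac12(1+\theta_0,1-\theta_0)$ on the range of the leniencies, so the sequence is admissible.

Its estimand is $x_1+x_2\ell_K(g^\varphi)$. This exceeds $\theta_0$ at $\varphi=0$ and is below $\theta_0$ at $\varphi=\pi$. Some $\varphi_K$ therefore makes it exactly $\theta_0$.

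The second-moment matrix of $(z,(\mu-\bar\mu)/s,(p_3-\bar p_3)/s)$ has Cholesky factor
$$\begin{pmatrix}1&0&0\\x_1&x_2&0\\x_3&x_4&x_5\end{pmatrix},$$
whatever the values of $K$ and $\varphi$. This vector is a fixed invertible linear transformation of $u$ that preserves the first coordinate. As $x$ varies, $M_2$ thus ranges over a nonempty open subset $\mathcal U$ of the real symmetric matrices with $\Gamma_{11}=1$. Similarity and (5) give $\Pi_K(\Gamma)\to\alpha$ for every $\Gamma\in\mathcal U$.

*Step 3: continuation.* Identify the complex symmetric matrices having $\Gamma_{11}=1$ with $\mathbb C^5$. By Montel's theorem, every subsequence of $\Pi_K$ has a further subsequence that converges locally uniformly to an entire function. That function equals $\alpha$ on the real open set $\mathcal U$, so it equals $\alpha$ everywhere. Hence $\Pi_K\to\alpha$ locally uniformly.

The matrices $M_2$ of $D$ are bounded and have $(1,1)$ entry equal to one, so (5) gives $E_D\phi\to\alpha$. If the rule is invariant to shifts, the leniencies of $D^*$ can be shifted to the mean of any admissible sequence without affecting (i) or (ii). ∎
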